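# Larger Is Easier? The Computability of Global Diffusion under Latent Hyperedge Correspondence

Claude

*Autonomous unpublished manuscript*

## Abstract

When clients release anonymous fragments of shared hyperedges, a global statistic is known only up to its range over the compatible matchings. For linear co-membership statistics, this range is NP-hard to compute with three clients, but it becomes a linear program in a large population. We ask whether a large population also simplifies the spectrum of the global diffusion operator $P$, and we settle this for every smooth function $f$. The sharp population lower bound on $\operatorname{tr}f(P)$ per node can be approximated to every accuracy exactly when all derivatives of $f$ of order at least four (two clients) or at least two (three or more clients) are nonnegative on $[0,1]$. Otherwise there is a fixed accuracy that no algorithm attains, whatever its running time. In particular, already with two clients, the sharp lower bound on the heat trace is computable and the sharp upper bound is not. The proof also gives a result about ordinary graphs: the amortized number of edge edits needed to make two graphs isomorphic is a computable rational number, whereas for three graphs no algorithm approximates it within a certain constant factor.

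## 1 Introduction

Yan et al. (2026) study hypergraphs whose hyperedges are split among clients and then stripped of their identifiers. They bound linear co-membership targets over all ways of rejoining the fragments. Two clients give an assignment problem, and three give an NP-hard problem. Their learning method, FedASTRA, uses a different object: the heat kernel of each client's local random walk. Their bounds do not cover the global walk that these local walks replace.

Consider two hospitals, each with $N$ clinicians who appear in two anonymous records apiece. Matching the records arranges the clinicians in even cycles of arbitrary lengths. Every matching has the same total co-membership mass. However, the two-step return probability of the global walk is $1/2$ on a cycle of length two and $3/8$ on any longer cycle. Its sharp population range is therefore $[3/8,1/2]$.

Population ranges are the usual objects of partial identification (Manski, 2003), and they can be simpler than finite ones. Every rational fractional matching of fragments becomes integral after the release is replicated enough times. The NP-hardness of linear targets therefore disappears in the limit, for any fixed number of clients. This suggests a question: *which spectral properties of global diffusion have computable sharp bounds in a large population?*

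The paper makes three contributions. **First,** we classify every smooth spectral target, separately for each endpoint, by the signs of its derivatives. Both endpoints are approximable only for polynomials of degree at most three with two clients, and only for affine functions with more clients. **Second,** we show that in every negative case a fixed additive accuracy is unattainable. For the heat trace, this holds even with bounded fragments and node degrees at most two. **Third,** we locate a boundary of computability between two and three clients for squared co-membership, and between two and three graphs for amortized edit distance.

## 2 Related Work

**Latent correspondence and graph alignment.** The observation model and the diffusion operator are those of Yan et al. (2026), whose hardness results concern finite releases. Graph edit distance is NP-hard even on restricted inputs (Grohe et al., 2018), as are its optimal-transport relaxations (Breitung et al., 2026). These finite problems are all decidable. We are not aware of an earlier uncomputability result for their amortized versions or for spectral identification bounds.

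**Undecidability from nonlocal games.** Building on Ji et al. (2020), Bowen et al. (2024, 2025) disproved the Aldous–Lyons conjecture by showing that the optimal value of a subgroup test cannot be approximated. This is the closest earlier work, and their theorem on tailored games is our source of undecidability. A fixed gap can be obtained by testing a large neighborhood (arXiv:2612.19998, Appendix B). Constant gaps are also known for quantum values of linear games (Taller and Vidick, 2025; arXiv:2612.47621).

A subgroup test may use an arbitrary predicate that depends on the instance. Our objective is the trace of one fixed function, and the release prescribes the frequency of every local component. We therefore need a constant gap for bounded-length permutation words with prescribed cycle types, which we prove in Lemma 3. The proof uses linearity testing and self-correction (Blum et al., 1993), in the permutation form of Becker and Chapman (2023). We then reduce degrees by the expander replacement of Papadimitriou and Yannakakis (1991).

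**Statistics of trees.** Balance equations characterize the neighborhood frequencies of graphs of large girth (Elek, 2010; Bordenave and Caputo, 2015). Our positive result applies this known argument to a graph that records how client copies are glued.

## 3 Identification Difficulty in Large Populations

### 3.1 Observation model

A *release* $Y$ lists $m$ rows for each of $K\ge2$ clients. A row of client $k$ is a nonempty subset of its node set $V_k$, together with a type. The sets $V_k$ are disjoint and are covered by their rows, and $n=\sum_k|V_k|$. Each type occurs equally often at all clients. A *completion* groups the rows into hyperedges, each the union of $K$ rows of one type, one from each client. This is the exact all-client model of Yan et al. with unit weights.

For a completion $\mathcal H$ with incidence matrix $B$, node-degree matrix $D_v$ and hyperedge-size matrix $D_e$, the global walk is
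$$P_{\mathcal H}=D_v^{-1}BD_e^{-1}B^\top .$$
Its spectrum lies in $[0,1]$.

Let $NY$ be the release in which every client holds $N$ disjoint copies of its data. Rows of the same type may be joined regardless of their copies. The *population endpoints* of a function $f$ are
$$\Phi_f^-(Y)=\inf_{N,\mathcal H}\frac{\operatorname{tr}f(P_{\mathcal H})}{Nn},\qquad 
\Phi_f^+(Y)=\sup_{N,\mathcal H}\frac{\operatorname{tr}f(P_{\mathcal H})}{Nn},\tag{1}$$
where $\mathcal H$ ranges over the completions of $NY$. Traces add over disjoint unions. By Fekete's lemma, the sharp endpoints for $NY$ therefore converge to (1), and the compatible values are dense between them.

An endpoint is *approximable* if, for every $\varepsilon>0$, some algorithm computes it within additive error $\varepsilon$ on every release. No bound on running time is imposed.

### 3.2 Exact classification of spectral targets

Put $j_2=4$, and $j_K=2$ for $K\ge3$.

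**Theorem 1 (Computability of sharp spectral bounds).** *Fix $K\ge2$ and $f\in C^\infty[0,1]$. Then $\Phi_f^-$ is approximable if and only if*
$$f^{(j)}\ge0\ \text{ on }[0,1]\quad\text{for every }j\ge j_K.\tag{2}$$
*If $f$ is a rational polynomial satisfying (2), then $\Phi_f^-(Y)$ is rational, is attained at a finite $N$, and is computed exactly by a linear program.*

Since $\Phi_f^+=-\Phi_{-f}^-$, the theorem also classifies upper endpoints.

The threshold $j_K$ comes from a girth bound. Every completion can be described by a gluing graph with no cycle shorter than $2j_K$. Under (2), the remaining cycles can only increase the target, so the minimum is approached by locally tree-like gluings. A negative derivative of order $j\ge j_K$ instead rewards cycles of length $j$, and closing such cycles can encode the halting problem. Appendix B gives the proof.

**Corollary 1 (Two-sided bounds and the heat trace).** *Both endpoints of a smooth $f$ are approximable exactly when $f$ is a polynomial of degree less than $j_K$. For every $K\ge2$ and $t>0$, the lower endpoint of $\operatorname{tr}e^{t(P-I)}$ is approximable and the upper endpoint is not. The latter holds even when each node lies in at most two rows and row sizes are bounded in terms of $K$ and $t$.*

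Consequently, for some fixed $\varepsilon>0$, no computable function of $Y$ bounds the population needed to come within $\varepsilon$ of the upper heat-trace endpoint. Such a bound would allow exhaustive search.

## 4 Boundaries between Two and Three Clients

**Squared co-membership.** Let $M_2(S)$ count the hyperedges containing a node pair $S$, and let $\Psi=\sum_SM_2(S)^2$. Under uniform node assignment, $\Psi$ is proportional to the mean squared error of the Horvitz–Thompson estimator of Yan et al., with types merged. Define its endpoints as in (1).

**Proposition 1 (A quadratic target).** *The lower endpoint of $\Psi$ is rational and exactly computable for every $K$. So is the upper endpoint for $K=2$. For every $K\ge3$, the upper endpoint is not approximable.*

| Target | Lower endpoint | Upper, $K=2$ | Upper, $K\ge3$ |
|---|---|---|---|
| $\operatorname{tr}P$ | exact | exact | exact |
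| $\Psi$, $\operatorname{tr}P^2$, $\operatorname{tr}P^3$ | exact | exact | not approximable |
| $\operatorname{tr}P^\ell$, $\ell\ge4$ | exact | not approximable | not approximable |
| $\operatorname{tr}e^{t(P-I)}$, $t>0$ | approximable | not approximable | not approximable |

**Two graphs versus three graphs.** The same boundary appears without types or hypergraphs. For simple graphs of equal order, let $\operatorname{ed}(G_1,\dots,G_K)$ be the least total number of edge insertions and deletions that makes them all isomorphic. Writing $NG$ for $N$ disjoint copies of $G$, define
$$\operatorname{ed}^\infty(G_1,\dots,G_K)=\lim_{N\to\infty}\frac{\operatorname{ed}(NG_1,\dots,NG_K)}N .$$
By subadditivity, the limit exists and equals the infimum.

**Theorem 2 (Amortized edit distance).** *For two graphs, $\operatorname{ed}^\infty$ is rational and exactly computable. For three graphs, it can be approximated within a factor $4/3$, but there is an absolute $\varepsilon>0$ such that no algorithm approximates it within a factor $1+\varepsilon$.*

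## 5 Conclusion

A large population removes the difficulty of linear targets, but it lets a finite release generate arbitrarily complicated global cycles. Condition (2) determines exactly when a smooth spectral bound remains approximable. The negative results are worst-case statements with small, unoptimized gaps, and Theorem 1 allows the number of types to grow. The best computable factor for three graphs, which lies in $(1,4/3]$, remains open.

## References

- O. Becker and M. Chapman. Stability of approximate group actions: uniform and probabilistic. *J. Eur. Math. Soc.*, 2023. arXiv:2005.06652.
- M. Blum, M. Luby and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *J. Comput. Syst. Sci.*, 1993.
- C. Bordenave and P. Caputo. Large deviations of empirical neighborhood distribution in sparse random graphs. *Probab. Theory Relat. Fields*, 2015.
- L. Bowen, M. Chapman, A. Lubotzky and T. Vidick. The Aldous–Lyons conjecture I: subgroup tests. arXiv:2408.00110, 2024.
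- L. Bowen, M. Chapman and T. Vidick. The Aldous–Lyons conjecture II: undecidability. arXiv:2501.00173, 2025.
- J. Breitung, T. Gervens and M. Grohe. Graph similarity meets optimal transport. arXiv:2611.05048, 2026.
- G. Elek. On the limit of large girth graph sequences. *Combinatorica*, 2010.
- M. Grohe, G. Rattan and G. Woeginger. Graph similarity and approximate isomorphism. *MFCS*, 2018.
- Z. Ji, A. Natarajan, T. Vidick, J. Wright and H. Yuen. MIP\* = RE. arXiv:2001.04383, 2020.
- C. Manski. *Partial Identification of Probability Distributions*. Springer, 2003.
- C. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. Syst. Sci.*, 1991.
- A. Taller and T. Vidick. Approximating the quantum value of an LCS game is RE-hard. Preprint, 2025.
- B. Yan, S. Zhang, S. Li and H. Yu. More is better? Exploring latent correspondence in federated hypergraph learning. arXiv:2610.39362, 2026.
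- *The uncomputability of quantum capacity.* arXiv:2612.19998.
- *LIN-MIP\* = RE.* arXiv:2612.47621.

# Appendix

## A Notation and Cited Results

### A.1 Permutations

Permutations compose from right to left. The support $\operatorname{supp}u$ is the set of points moved by $u$. The distance $d(u,v)$ is the fraction of points on which $u$ and $v$ differ, and it is invariant under multiplication on either side. An element of $\operatorname{Sym}(4)$ acts on $X_N=[4]\times[N]$ through the first coordinate. A *half-involution* is an involution that moves exactly half of the points.

### A.2 Tailored games and stability

A *tailored game* has finitely many questions and a rational distribution $\mu$ on question pairs $xy$. The answers to $x$ form a space $A_x$ of bit strings of a fixed length, with some positions declared *readable*. Each pair in the support of $\mu$ has an accepted set $A_{xy}\subseteq A_x\times A_y$. Fixing all readable bits cuts out either the empty set or an affine subspace over $\mathbb F_2$, which we call a *fiber* of $A_{xy}$.

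A *strategy* assigns to each question a projective measurement $(E^x_a)_{a\in A_x}$ on a common finite-dimensional space. With $\tau$ the normalized trace, its value is
$$\mathbb E_{xy\sim\mu}\sum_{(a,b)\in A_{xy}}\tau(E_a^xE_b^y).$$
Its *bit observables* are the matrices $\sum_a(-1)^{a_i}E^x_a$.

**Fact 1** (Bowen et al., 2025, Theorems 1.1 and 2.31). *From a Turing machine $\mathsf M$ one can compute a tailored game with the following properties. If $\mathsf M$ halts, there is a strategy of value 1 whose bit observables are signed permutation matrices, diagonal for readable bits, and whose measurements commute for every pair in the support of $\mu$. Otherwise every strategy has value at most $1/2$.*

**Fact 2** (Becker and Chapman, 2023, Theorem 1.6). *Let $F$ be a finite group, and let $\sigma:F\to\operatorname{Sym}(\nu)$ satisfy $\mathbb E_{g,h}\,d(\sigma(gh),\sigma(g)\sigma(h))\le\delta$. Then there is a homomorphism $\rho:F\to\operatorname{Sym}(\nu')$ with $\nu\le\nu'\le(1+1740\delta)\nu$ and $\mathbb E_g\,d(\rho(g),\sigma(g))\le2913\delta$, where $\sigma(g)$ is extended by the identity.*

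### A.3 Standard facts

- **(S1)** There are absolute constants $\Delta_0,h_0>0$ such that, for every order, some graph of maximum degree at most $\Delta_0$ has $|\partial S|\ge h_0\min(|S|,|S^c|)$ for all vertex sets $S$. Such an expander can be found by exhaustive search.
- **(S2)** Every finite graph has finite covers of arbitrarily large girth, with the same number of sheets over every component.
- **(S3)** If $g$ and all its derivatives are nonnegative on $[0,1]$, its Maclaurin series converges uniformly to $g$ there (Bernstein's theorem).
- **(S4)** Symmetric matrices $Z,Z'$ with spectra in $[0,1]$ satisfy $|\operatorname{tr}f(Z)-\operatorname{tr}f(Z')|\le\operatorname{rank}(Z-Z')\int_0^1|f'|$, by eigenvalue interlacing.

## B Proofs

We begin with the linear program. Four reductions then carry Fact 1 to traces, each losing only a constant factor in the gap.

### B.1 Tree-like Gluings and the Linear Program

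**Lemma 1.** *Let $f(z)=\sum_{\ell=0}^rc_\ell z^\ell$, with $r\ge1$, have rational coefficients, and suppose $c_\ell\ge0$ for $\ell\ge j_K$. Then $\Phi_f^-(Y)$ is attained and is the value of a rational linear program computable from $Y$.*

*Proof.* **Gluing graphs.** Partition the hyperedges of a completion of $NY$ into *blocks*. For $K\ge3$, each block is a single hyperedge. For $K=2$, a block may be any nonempty set of hyperedges that use the same copy of client 1 and the same copy of client 2. The *shape* of a block is the set of tuples of row indices, in $[m]^K$, that form its hyperedges. There are finitely many possible shapes.

The bipartite *gluing graph* has a vertex for each client copy and each block. A block of shape $S$ is joined to its client-$k$ copy by an edge labeled $(k,S)$. Two local rules hold:

- The labels at a block are $(1,S),\dots,(K,S)$ for one shape $S$.
- The labels at a copy are $(k,S_1),\dots,(k,S_i)$ for one $k$, and the $k$th coordinates of the tuples in these shapes list $[m]$ exactly once.

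Conversely, every nonempty finite labeled bipartite graph obeying these rules describes a completion of some $NY$. Indeed, each client's number of copies is the number of hyperedges divided by $m$.

If the blocks are chosen as large as allowed, the girth is at least $2j_K$. For $K\ge3$, this holds because the graph is simple and bipartite. For $K=2$, cycle lengths are multiples of four, and a cycle of length four would contain two blocks that could be merged.

**Closed walks.** The trace $\operatorname{tr}P^\ell$ sums the positive weights $\prod_i(\deg(v_i)|e_i|)^{-1}$ over closed incidence walks $v_0e_1v_1\cdots e_\ell v_\ell$. Each projects to a closed walk of length $2\ell$ in the gluing graph. Let $\theta_\ell$ be the total weight of those whose projection becomes trivial after canceling backtracks. Then
$$\operatorname{tr}P^\ell\ge\theta_\ell,\qquad\text{with equality if the girth exceeds }2\ell.\tag{3}$$
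Thus every completion, with its largest blocks, satisfies
$$\operatorname{tr}f(P)\ge\sum_\ell c_\ell\theta_\ell.\tag{4}$$

The *view* of a vertex is its labeled radius-$r$ ball in the universal cover of the gluing graph. The walks counted by $\theta_\ell$ are those that remain closed in the universal cover, where they stay within distance $\ell$ of their start. Hence the right side of (4) is a sum over vertices of a computable rational function $\operatorname{val}$ of the view, taken to be zero at blocks.

**The program.** A *candidate* is a rooted labeled tree of depth at most $r$, alternating between copies and blocks, whose vertices of depth less than $r$ obey the local rules. There are finitely many candidates. Deleting a root edge splits a candidate into a *far* part and a *near* part containing the root. We truncate the near part to depth $r-1$.

Give each candidate $W$ a variable $y_W\ge0$, and minimize $\sum_Wy_W\operatorname{val}(W)$ under two conditions:

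- The candidates rooted at client-1 copies have total weight 1.
- For every label $a$ and all trees $U,U'$, the weight of copy-rooted candidates with near and far parts $(U,U')$ at $a$ equals the weight of block-rooted candidates with parts $(U',U)$ at $a$.

The feasible set is bounded, since each block has one edge to each client and each copy has between 1 and $m$ edges. The view counts of any gluing graph, divided by $N$, are feasible. By (4), the optimum is at most $n\Phi_f^-$.

For the reverse inequality, scale a rational optimum to integers and create that many vertices for each candidate. The second condition lets us pair their root edges so that the far part at each end is the near part at the other end. The result obeys the local rules.

We claim that, for $i\le r$, the true radius-$i$ view of every vertex is its candidate truncated to depth $i$. This is clear for $i=0$. Suppose it holds for some $i<r$, and consider an edge $uv$. The branch of the radius-$(i+1)$ view of $u$ beyond this edge is the radius-$i$ view of $v$ with the branch toward $u$ removed. By induction, this is the truncated near part at $v$, which equals the truncated far part at $u$. The claim follows.

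Finally, pass to a cover of girth greater than $2r$ by (S2). The view frequencies are unchanged, and (3) is an equality for all $\ell\le r$. This completion attains the optimum. ∎

### B.2 From Games to Disjoint Supports

A *support test* $u\perp v$ is a pair of words in formal generators. When permutations are assigned to the generators, its error is the fraction of points in $\operatorname{supp}u\cap\operatorname{supp}v$. An equation $u=v$ is encoded as $v^{-1}u\perp v^{-1}u$, whose error is $d(u,v)$.

**Lemma 2.** *There is an absolute $\varepsilon_1>0$ for which the following holds. From $\mathsf M$ one can compute a list of support tests, with words of length 1 to 3 and a distinguished generator $J$, such that:*

1. *If $\mathsf M$ halts, some assignment has zero error, makes $J$ a half-involution, and supports all generators inside $\operatorname{supp}J$.*
2. *Otherwise, every assignment that makes $J$ a half-involution has mean error at least $\varepsilon_1$.*

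*Proof.* Take the game of Fact 1. If some $A_{xy}$ is empty, then $\mathsf M$ does not halt and we output $J\perp J$. Assume that none is empty.

Let $F_x$ be the additive group of affine functions $A_x\to\mathbb F_2$. Let $F_{xy}$ be the group of functions $A_{xy}\to\mathbb F_2$ that are affine on each fiber. For $\varphi$ in $F_x$ or $F_y$, write $\hat\varphi\in F_{xy}$ for its pullback along the corresponding coordinate.

For each question or pair $c$ and each $\varphi\in F_c$, introduce a generator $[\varphi]_c$. Put $\langle\varphi\rangle_c=[\psi]_c^{-1}[\psi+\varphi]_c$, where $\psi\in F_c$ is uniform. Sample $xy\sim\mu$, and then choose uniformly among the following nine families, with $\varphi$ uniform in the relevant group:

- **(T1)** $\langle\varphi\rangle_c=[\varphi]_c$, for $c\in\{x,y,xy\}$.
- **(T2)** $\langle1\rangle_c=J$, for $c\in\{x,y,xy\}$.
- **(T3)** $\langle\hat\varphi\rangle_{xy}=[\varphi]_c$, for $c\in\{x,y\}$.
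- **(T4)** $\langle h\varphi\rangle_{xy}\perp\langle(1+h)\varphi\rangle_{xy}$, where $h:A_{xy}\to\mathbb F_2$ is uniform among the functions constant on fibers.

All probabilities are rational, so repeating tests turns this distribution into a uniform list.

**Halting case.** Take the perfect strategy, of dimension $D$. The projections $E^{xy}_{(a,b)}=E^x_aE^y_b$ vanish outside $A_{xy}$. Hence
$$U_c(\varphi)=\sum_{a\in A_c}(-1)^{\varphi(a)}E^c_a$$
is a representation of $F_c$ with $U_c(1)=-I$. Moreover, $U_{xy}(\hat\varphi)=U_c(\varphi)$ for $c\in\{x,y\}$.

Each $U_x(\varphi)$ is a signed product of bit observables. The projection associated with a fiber of $A_{xy}$ is diagonal and commutes with the bit observables of $x$ and $y$. On its range, $U_{xy}(\varphi)$ is a signed product of these observables. All the matrices $U_c(\varphi)$ are therefore signed permutations.

Let them act on the $2D$ signed basis vectors, set $J=-I$, and add $2D$ points fixed by every generator. Tests (T1)–(T3) hold. Each basis vector belongs to one fiber, on which either $h\varphi$ or $(1+h)\varphi$ vanishes. Thus (T4) holds as well.

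**Nonhalting case.** Suppose an assignment on $\nu$ points has mean error at most $\varepsilon$, with $J$ a half-involution. We construct a strategy of value greater than $1/2$ when $\varepsilon$ is small. All implied constants are absolute.

Call a pair *good* if its nine mean errors sum to at most $36\varepsilon$. By Markov's inequality, good pairs have $\mu$-measure at least $3/4$. Let $c$ be a good pair or a question in one. By (T1) and Fact 2, there is an action $\rho_c$ of $F_c$ on $(1+O(\varepsilon))\nu$ points with $\mathbb E_\varphi d(\rho_c(\varphi),[\varphi]_c)=O(\varepsilon)$. Since $\psi$ and $\psi+\varphi$ are both uniform,
$$\mathbb E_\psi\,d(\langle\varphi\rangle_c,\rho_c(\varphi))=O(\varepsilon)\quad\text{for every }\varphi\in F_c.\tag{5}$$
In particular, (T2) gives $d(\rho_c(1),J)=O(\varepsilon)$.

We first make the involutions $\rho_c(1)$ equal. Their numbers of transpositions and fixed points differ from those of $J$ by at most an integer $b=O(\varepsilon\nu)$. Add $b$ transpositions and $b$ fixed points to $J$, obtaining $J'$ on $\nu+3b$ points. Extend each $\rho_c$ to this set by fixed points and by two-point orbits, on which $\varphi$ acts through its value at a chosen point of $A_c$. Choose their numbers so that $\rho_c(1)$ has the cycle type of $J'$.

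The set on which two involutions agree is invariant under both. Hence $\rho_c(1)$ and $J'$ are conjugate by a permutation supported on the $O(\varepsilon\nu)$ points where they disagree. Conjugate $\rho_c$ by this permutation. Now $\rho_c(1)=J'$, and the preceding estimates still hold.

Restrict the permutation matrices of $\rho_c$ to the $(-1)$-eigenspace of $J'$, which has dimension at least $(\nu+3b)/4$. The restriction decomposes as
$$U_c(\varphi)=\sum_\chi(-1)^{\chi(\varphi)}E^c_\chi,$$
where $\chi$ ranges over the linear functionals on $F_c$ with $\chi(1)=1$, and the $E^c_\chi$ form a projective measurement. On the affine functions of an affine space, every such functional is evaluation at a unique point. This defines measurements $(E^x_a)$ for the questions in good pairs. Choose the remaining measurements arbitrarily.

Fix a good pair $xy$, and write $\|Z\|^2=\tau(Z^*Z)$. Let $(Q_a)$ and $(R_b)$ be the measurements obtained in the same way from $\varphi\mapsto U_{xy}(\hat\varphi)$ on $F_x$ and on $F_y$. Both are coarsenings of $(E^{xy}_\chi)$. The squared Frobenius distance between permutation matrices is twice their number of disagreements. Parseval's identity, (T3) and (5) therefore give
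$$\sum_a\|E^x_a-Q_a\|^2=\mathbb E_\varphi\|U_x(\varphi)-U_{xy}(\hat\varphi)\|^2=O(\varepsilon),\tag{6}$$
and likewise for $E^y_b-R_b$.

A vector negated by two permutations vanishes outside the intersection of their supports. The dimension of their joint $(-1)$-eigenspace is thus at most the size of that intersection. By (T4) and (5),
$$\sum_\chi\tau(E^{xy}_\chi)\Pr_{h,\varphi}\bigl[\chi(h\varphi)=\chi((1+h)\varphi)=1\bigr]=O(\varepsilon).$$

The group $F_{xy}$ is a direct sum over fibers. If $\chi$ is nonzero on two summands, then $h$ separates those fibers with probability $1/2$, and the two displayed values are then independent uniform bits. The probability is therefore at least $1/8$. If $\chi$ is nonzero on only one summand, it is evaluation at an accepted pair. Consequently,
$$\sum_{(a,b)\notin A_{xy}}\|Q_aR_b\|^2=O(\varepsilon).\tag{7}$$

Now write
$$E^x_aE^y_b=Q_aR_b+(E^x_a-Q_a)E^y_b+Q_a(E^y_b-R_b).$$
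Summing the squared norms of either of the last two terms over all $a,b$ gives the corresponding sum in (6). By (6), (7) and the triangle inequality, the rejection probability $\sum_{(a,b)\notin A_{xy}}\|E^x_aE^y_b\|^2$ is $O(\varepsilon)$. The strategy has value at least $\frac34(1-O(\varepsilon))$, which contradicts Fact 1 when $\varepsilon$ is below an absolute constant. ∎

### B.3 From Disjoint Supports to Prescribed Cycle Types

The supports in Lemma 2 have unknown sizes, whereas a release must fix all local frequencies in advance. We remove this dependence by factoring permutations into involutions of known support size.

A *requirement* $w\sim\lambda$ consists of a word $w$ and an element $\lambda\in\operatorname{Sym}(4)$. Under an assignment on $X_N$, its error is the distance from $w$ to the conjugacy class of $\lambda$ in $\operatorname{Sym}(X_N)$.

**Lemma 3.** *There is an absolute $\varepsilon_2>0$ for which the following holds. From $\mathsf M$ one can compute a list of requirements with words of length 1 to 5. If $\mathsf M$ halts, some assignment on some $X_N$ has zero error. Otherwise every assignment on every $X_N$ has mean error at least $\varepsilon_2$.*

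*Proof.* For each test $u\perp v$ of Lemma 2, introduce new generators $a_1,a_2,b_1,b_2$ and eleven requirements:
$$u^{-1}a_1a_2\sim1,\qquad v^{-1}b_1b_2\sim1,$$
$$J,\ a_1,\ a_2,\ b_1,\ b_2\sim(12),\qquad a_ib_{i'}\sim(12)(34)\quad(i,i'\in\{1,2\}).$$

Suppose $\mathsf M$ halts, and take the assignment of Lemma 2 on a set $X$. The supports of $u$ and $v$ are disjoint, and each has size at most $|X|/2$. So some set $A$ of size $|X|/2$ contains the first and avoids the second.

Let the old generators act on both layers of $X\times\{0,1\}$. For $g\in\operatorname{Sym}(A)$, let $I_g$ exchange $(\omega,0)$ with $(g\omega,1)$ for each $\omega\in A$, and fix all other points. Choose $g$ with $gug^{-1}=u^{-1}$ on $A$. Then
$$I_gI_{gu}(\omega,0)=(u\omega,0),\qquad I_gI_{gu}(\omega,1)=(gu^{-1}g^{-1}\omega,1)=(u\omega,1).$$
Set $a_1=I_g$ and $a_2=I_{gu}$. Construct $b_1,b_2$ from $v$ in the same way on the complement of $A$. All eleven requirements hold.

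Conversely, suppose an assignment has mean error $\varepsilon$. Let $\eta$ be the sum of the eleven errors for one test, so that $\eta$ has mean $11\varepsilon$. For each $i,i'$,
$$|\operatorname{supp}a_i\cap\operatorname{supp}b_{i'}|\le|\operatorname{supp}a_i|+|\operatorname{supp}b_{i'}|-|\operatorname{supp}a_ib_{i'}|\le\eta|X_N|.$$
Together with the first two requirements, this bounds the error of $u\perp v$ by $5\eta$. Replace $J$ by a half-involution within distance $11\varepsilon$. Each test has at most six letters, so its error changes by at most $66\varepsilon$. If $\mathsf M$ does not halt, Lemma 2 gives $121\varepsilon\ge\varepsilon_1$. ∎

### B.4 From Cycle Types to Three-way Matchings

A *matching system* is a graph $T$ in which each edge $\gamma=(p,p')$ has an orientation, a color $kl\in\{12,13,23\}$, and a *twist* $\lambda_\gamma\in\operatorname{Sym}(4)$. An assignment chooses $\pi_{1,p},\pi_{2,p},\pi_{3,p}\in\operatorname{Sym}(X_N)$ at each vertex. Put $g_p^{kl}=\pi_{k,p}\pi_{l,p}^{-1}$. The error of $\gamma$ is
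$$\delta_\gamma=d\bigl(g^{kl}_p,\ g^{kl}_{p'}\lambda_\gamma\bigr).\tag{8}$$
Note that $g_p^{13}=g_p^{12}g_p^{23}$, and that $g_p^{12}$ and $g_p^{13}$ can be prescribed freely.

**Lemma 4.** *There are absolute constants $\Delta,\varepsilon_3>0$ for which the following holds. From $\mathsf M$ one can compute a matching system on a simple bipartite graph with degrees between 1 and $\Delta$. If $\mathsf M$ halts, some assignment has zero error. Otherwise every assignment has mean error at least $\varepsilon_3$.*

*Proof.* For each requirement $s_\ell^{\iota_\ell}\cdots s_1^{\iota_1}\sim\lambda$ of Lemma 3, with $\iota_i=\pm1$, create a cycle $p_1q_1\cdots p_\ell q_\ell$. Give $(p_i,q_i)$ color 23 and $(q_i,p_{i+1})$ color 13, with indices taken cyclically. The closing edge $(q_\ell,p_1)$ has twist $\lambda$.

If $\iota_i=1$, call $p_i$ a *tail* and $q_i$ a *head* of the generator $s_i$. Reverse these roles if $\iota_i=-1$. For each generator, place one expander from (S1) on its heads and another on its tails, with edges of color 12. All twists not specified are trivial. The resulting loopless multigraph has bounded degree and a bounded number of edges per requirement.

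Suppose $\sigma$ satisfies every requirement. Set $g^{12}=\sigma(s)$ at the heads of $s$, and $g^{12}=1$ at its tails. For a requirement $w\sim\lambda$, choose $g^{13}_{p_1}$ with $\sigma(w)g^{13}_{p_1}=g^{13}_{p_1}\lambda$. Then set
$$g^{13}_{q_i}=\sigma(s_i)^{\iota_i}g^{13}_{p_i}\quad(i\le\ell),\qquad g^{13}_{p_{i+1}}=g^{13}_{q_i}\quad(i<\ell).$$
Since $g^{12}_{q_i}(g^{12}_{p_i})^{-1}=\sigma(s_i)^{\iota_i}$, we have $g^{23}_{p_i}=g^{23}_{q_i}$. All errors vanish.

Conversely, take any assignment. The metric $d$ is a nonnegative combination of cut metrics, because
$$d(g,g')=\frac1{2|X_N|}\sum_{\omega,\omega'}\bigl|\mathbf 1\{g\omega=\omega'\}-\mathbf 1\{g'\omega=\omega'\}\bigr|.$$
On an expander with $\nu$ vertices, every cut satisfies $|S||S^c|/\nu\le|\partial S|/h_0$. Summing over the cuts and averaging over vertices gives a vertex $p_0$ with
$$\sum_pd(g^{12}_p,g^{12}_{p_0})\le\frac2{h_0}\sum_\gamma\delta_\gamma,\tag{9}$$
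where both sums run over that expander. Call $g^{12}_{p_0}$ its representative, and let $\eta_p$ be the summand at $p$.

Define $\sigma(s)$ as the head representative of $s$ times the inverse of its tail representative. The triangle inequality gives
$$d\bigl(g^{13}_{q_i},\ \sigma(s_i)^{\iota_i}g^{13}_{p_i}\bigr)\le\delta_{(p_i,q_i)}+\eta_{p_i}+\eta_{q_i}.$$
Chain these inequalities around the cycle of $w\sim\lambda$, using the edges of color 13. This bounds $d(\sigma(w)g^{13}_{p_1},g^{13}_{p_1}\lambda)$, and hence the error of the requirement, by the sum of all $\delta_\gamma$ and $\eta_p$ on the cycle. By (9), the total error of the requirements is at most $(1+2/h_0)\sum_\gamma\delta_\gamma$. Lemma 3 now gives a constant lower bound on the mean edge error when $\mathsf M$ does not halt.

Finally, subdivide each edge once, keeping its color and orientation and placing its twist on the second half. The graph becomes simple and bipartite. A zero-error assignment extends by copying the first endpoint's permutations to the new vertex. In any assignment, the old edge's error is at most the sum of the two new errors. The gap is therefore at worst halved. ∎

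### B.5 From Matchings to Traces

An *alignment* of graphs of equal order identifies each vertex set with a common set of *positions*. It is *typed* if the vertices at each position have the same type. Let $L$ be the combinatorial Laplacian of the multigraph obtained by superposing the aligned graphs.

**Lemma 5.** *Fix $K\ge2$ and $j\ge j_K$, and let $T$ be a matching system on a simple bipartite graph with degrees between 1 and $\Delta$. One can compute graphs $G_1,\dots,G_K$ on a common set of $m$ typed vertices, and integers $b_i$ with $|b_i|\le m(4\Delta+4)^i$, such that:*

1. *$|V(T)|\le m\le4(j+6)|E(T)|$.*
2. *In a typed alignment of $NG_1,\dots,NG_K$, each position has degree at most $2\Delta+2$, determined by its type.*
3. *Every typed alignment determines an assignment for $T$ on $X_N$, every assignment arises in this way, and*
$$\operatorname{tr}(-L)^i=Nb_i\quad(0\le i<j),\qquad \operatorname{tr}(-L)^j=N\Bigl(b_j-8j\sum_\gamma\delta_\gamma\Bigr).\tag{10}$$

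*Proof.* **Construction.** Put $j'=j$ if $K\ge3$ and $j'=j-2$ if $K=2$. Let $\alpha=\lfloor j'/2\rfloor\ge1$. We build a multigraph $T^*$ in which every edge is owned by a client. Each edge $\gamma=(p,p')$ of color $kl$ is replaced by two paths, of lengths $\alpha$ and $j'-\alpha$, with new interior vertices.

- If $K\ge3$, both paths run from $p$ to $p'$. Client $k$ owns the first and client $l$ owns the second.
- If $K=2$, each vertex $p$ is replaced by a triangle $p^1p^2p^3$ owned by client 2. Client 1 owns both paths. The first runs from $p^k$ to $p'^k$, and the second from $p^l$ to $p'^l$.

One edge of the second path carries the twist $\lambda_\gamma$, and all other twists are trivial. The two paths, with two triangle edges when $K=2$, form a *test cycle* of length $j$.

The graph $G_k$ has vertex set $V(T^*)\times[4]$, where $(q,i)$ has type $q$. For each edge $(q,q')$ with twist $\lambda$ owned by $k$, it joins $(q,i)$ to $(q',\lambda i)$ for all $i$. Parts 1 and 2 follow directly.

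**Short cycles.** Consider a cyclically nonbacktracking closed walk in $T^*$ that uses edges of at least two clients. We claim that it is a test cycle or has length greater than $j$.

The walk traverses whole paths, and these traversals project to a closed walk of positive length in $T$. Since $T$ is bipartite, there are either two traversals or at least four. When $K=2$, the walk also uses at least two triangle edges, because only those edges change the superscript. Four traversals have length at least $4\alpha>j'$, which proves the claim in that case.

Two traversals must lie over the same edge of $T$. If they use different paths, the length is at least $j$, with equality only for the test cycle. Using the same path twice is impossible when $K\ge3$. When $K=2$, it requires going around a triangle at both ends, giving length at least $2\alpha+6>j$. This proves the claim.

**Counting walks.** A typed alignment consists of bijections $\pi_{k,q}$ from the positions of type $q$ to $X_N$. Traversing an edge $(q,q')$ with owner $k$ and twist $\lambda$ moves positions by $\pi_{k,q'}^{-1}\lambda\pi_{k,q}$. Along a path with one owner, the intermediate bijections cancel.

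For $K\ge3$, identify the positions of each type with $X_N$ and read off the permutations $\pi_{k,p}$ at the vertices of $T$. For $K=2$, make this identification through client 2, so that triangle edges act as the identity. Then take $\pi_{1,p^k}$ as the $k$th permutation at $p$. In either case, every assignment arises. The two paths over $\gamma$ act by
$$\pi_{k,p'}^{-1}\pi_{k,p}\qquad\text{and}\qquad\pi_{l,p'}^{-1}\lambda_\gamma\pi_{l,p}.$$
By (8), they agree on $4N(1-\delta_\gamma)$ positions. This is the number of closed lifts of the test cycle.

Expand $\operatorname{tr}(-L)^i$ over closed walks whose steps either follow an edge, with weight 1, or stay in place, with weight minus the degree. Group these walks by their projection to $T^*$, which determines the weight. The number of closed lifts is unchanged when stays and cyclic backtracks are removed.

If the reduced walk is empty or has one owner, this number is $N$ times the number of fixed points in $[4]$ of its product of twists. It is computable and independent of the alignment. By the claim, the only other walks with $i\le j$ are the test cycles, and they occur only for $i=j$. Each has weight 1 and $2j$ choices of starting point and direction. This proves (10). The bound on $b_i$ holds because the absolute step weights at each vertex sum to at most $4\Delta+4$. ∎

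### B.6 Classification of Spectral Targets

*Proof of Theorem 1.* Suppose (2) holds. Subtract from $f$ its Maclaurin polynomial of degree $j_K-1$. By repeated integration, the remainder and all its derivatives are nonnegative. By (S3), $f$ is a uniform limit of rational polynomials covered by Lemma 1. A uniform error $\varepsilon$ changes (1) by at most $\varepsilon$, so $\Phi_f^-$ is approximable. Lemma 1 also gives the exact statement for rational polynomials.

Suppose (2) fails. Choose $j\ge j_K$ and a rational $z_0\in(0,1]$ with $f^{(j)}(z_0)<0$. Let $s$ be a large integer with $z_0s$ integral. Given $\mathsf M$, take the system $T$ of Lemma 4 and the graphs of Lemma 5. Define a release whose rows at client $k$ are indexed by the typed vertices of $G_k$. It has three kinds of nodes:

- Each edge of $G_k$ is a node lying in the rows of its two endpoints.
- Client 1 has $(1-z_0)s$ *hub* nodes, each lying in all its $m$ rows.
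- Each row of a client $k\ge2$ has one private node. Each row of client 1 has enough private nodes to make every hyperedge of its type have size $s$.

The last step is possible for large $s$ by part 2 of Lemma 5. We have $m\le n\le sm$, and the completions of $NY$ are the typed alignments.

The nonzero eigenvalues of $P=s^{-1}D_v^{-1}BB^\top$ are those of the $Nm\times Nm$ matrix
$$\frac1sB^\top D_v^{-1}B=z_0I-\frac L{2s}+(1-z_0)\Pi,\tag{11}$$
where $\Pi$ is the rank-$N$ projection that averages over each copy of client 1. To verify (11), note that each hyperedge has $z_0s$ nodes that are not hubs. A private node contributes $1/s$ to the diagonal. An edge node contributes $1/(2s)$ to two diagonal and two off-diagonal entries. The hubs give the last term.

For large $s$, the spectrum of $z_0I-L/(2s)$ lies in $[0,1]$. Remove the last term of (11) using (S4), apply Taylor's theorem at $z_0$, and substitute (10). This gives
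$$\frac{\operatorname{tr}f(P)}{Nm}=\beta+\frac{8j\,|f^{(j)}(z_0)|}{j!\,(2s)^j}\cdot\frac{\sum_\gamma\delta_\gamma}m+O\Bigl(s^{-j-1}+\frac1m\Bigr),\tag{12}$$
where
$$\beta=\Bigl(\frac nm-1\Bigr)f(0)+\sum_{i=0}^j\frac{f^{(i)}(z_0)}{i!\,(2s)^i}\cdot\frac{b_i}m .$$
The implied constant depends only on $f$ and $j$.

If $\mathsf M$ halts, the middle term of (12) vanishes for some completion. Otherwise Lemmas 4 and 5 show that it is always at least $\kappa s^{-j}$, where $\kappa>0$ depends only on $f$, $j$ and $z_0$.

Fix $s$, independently of $\mathsf M$, so that the first error term is at most $\kappa s^{-j}/8$. Replacing $T$ by disjoint copies preserves Lemma 4, so we may take $m$ large enough that the second error term obeys the same bound. Then
$$\frac nm\Phi_f^-\le\beta+\tfrac14\kappa s^{-j}\ \text{ if $\mathsf M$ halts},\qquad 
\frac nm\Phi_f^-\ge\beta+\tfrac34\kappa s^{-j}\ \text{ otherwise}.$$

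The number $\beta$ is a combination of finitely many fixed reals with bounded, computable rational coefficients. Fixed rational approximations of these reals therefore determine it within $\kappa s^{-j}/16$. Since $n/m\le s$, an algorithm approximating $\Phi_f^-$ within $\kappa s^{-j-1}/8$ would decide the halting problem. ∎

*Proof of Corollary 1.* Both $f$ and $-f$ satisfy (2) exactly when $f^{(j_K)}$ vanishes identically. Every derivative of $f(z)=e^{t(z-1)}$ is positive, so its lower endpoint is approximable. For the upper endpoint, apply the construction to $-f$ with $j=j_K$ and $z_0=1$. There are no hubs, so node degrees are at most two, and rows have size at most $s$. ∎

### B.7 Squared Co-membership and Edit Distance

*Proof of Proposition 1.* The target $\Psi$ counts the closed incidence walks $v_0e_1v_1e_2v_0$ with $v_0\ne v_1$, each with weight $1/2$. The proof of Lemma 1 applies unchanged with these weights and $\ell=2$. It covers $\Psi$ for every $K$. It also covers $-\Psi$ for $K=2$, because $2<j_2$.

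For $K\ge3$, use the release of Appendix B.6 with $j=2$, $z_0=1$ and a fixed admissible $s$. Two distinct hyperedges share at most two nodes, and they share two exactly when they support a closed lift of a test cycle. Summing over ordered pairs of hyperedges gives
$$\Psi=\sum_{e,e'}\binom{|e\cap e'|}2=Nm\binom s2+8N\sum_\gamma(1-\delta_\gamma).$$
Since $n\le sm=O(|E(T)|)$, Lemma 4 gives a constant gap after division by $Nn$. ∎

*Proof of Theorem 2.* **Two graphs.** Turn graphs $G_1,G_2$ on $m$ vertices into a release with one type. Rows are indexed by vertices, edges are nodes, and private nodes pad all rows to a common size $s/2$. An alignment of $NG_1$ and $NG_2$ with $c$ common edges has
$$\Psi=Nm\binom s2+2c\qquad\text{and edit cost}\qquad N\bigl(|E(G_1)|+|E(G_2)|\bigr)-2c .$$
Proposition 1 therefore computes $\operatorname{ed}^\infty(G_1,G_2)$ as a rational number.

**The factor $4/3$.** Let $\Sigma$ be the sum of the three pairwise amortized distances. The triangle inequality gives $\operatorname{ed}^\infty\ge\Sigma/2$. Editing two graphs into the best choice of the third gives $\operatorname{ed}^\infty\le2\Sigma/3$.

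**Three graphs.** For a fixed alignment, a pair of positions needs one edit if it is an edge in exactly one or two of the graphs, and no edit otherwise. Call a pair of the first kind *disputed*.

Take the graphs of Lemma 5 for the system of Lemma 4, with $K=3$ and $j=2$. They have maximum degree at most $\Delta$. In a typed alignment, each edge $\gamma$ of $T$ contributes two matchings of size $4N$ with $4N(1-\delta_\gamma)$ common edges. The third graph has no edge between these types. The cost is therefore
$$4N\sum_\gamma(1+\delta_\gamma).$$
Its infimum per copy is $4|E(T)|$ if $\mathsf M$ halts, and is at least $4(1+\varepsilon_3)|E(T)|$ otherwise.

It remains to remove the types. Number them $1,2,\dots$, and attach $7\Delta i$ leaves to each vertex of type $i$ in each graph. Regard the leaves as having type 0. A typed alignment extends to the leaves at no extra cost.

Conversely, take any alignment of $N$ copies of the padded graphs. Suppose $b$ positions are *mixed*, meaning that their three vertices do not all have the same type. Degrees of different types differ by at least $6\Delta$. Each mixed position thus lies in at least $6\Delta$ disputed pairs, so at least $3\Delta b$ disputed pairs touch mixed positions.

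Delete the leaves, keep the unmixed positions of positive type, and align the remaining vertices arbitrarily within their types. At most $b$ vertices of each graph are realigned, so at most $3\Delta b$ disputed pairs touch the new positions. Pairs of kept positions are unchanged. The resulting typed alignment costs no more than the original one.

Hence $\operatorname{ed}^\infty$ of the padded graphs equals the typed infimum. An approximation within a factor $1+\varepsilon$, where $(1+\varepsilon)^2<1+\varepsilon_3$, would decide whether $\mathsf M$ halts. ∎
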